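# Nested Counterfactuals Beyond the Third Layer: A Complete Criterion for Unnesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ladder of causation is usually taken to end at its third layer, the joint distributions of ordinary counterfactuals. Mediation and fairness analysis need nested counterfactuals, and the unnesting theorem of Correa, Lee, and Bareinboim places these in the third layer when domains are finite. We determine when this reduction holds for real-valued variables and when it is stable for large finite domains. First, we show that nesting generates an infinite strict hierarchy. Already the natural direct effect can take any value among models that agree on the entire third layer. Second, we give a necessary and sufficient graphical condition for identifying a nested counterfactual from those of any given depth, both for arbitrary models and for models with positive densities. Third, we prove a dichotomy for finite domains. Either unnesting is Lipschitz with a constant independent of the domain sizes, or arbitrarily close inputs allow mutually singular answers. In each setting, the least sufficient depth is computable in polynomial time.

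## 1 Introduction

Questions about mechanisms often place one hypothetical inside another. To ask whether a drug acts other than through blood pressure, we imagine a treated patient whose blood pressure is what it would have been without treatment. The outcome is the nested counterfactual $Y_{1,M_0}$. Direct, indirect, and path-specific effects are all defined in this way [1, 13].

The ladder of causation [2, 14] has three layers: observations, experiments, and joint distributions of counterfactuals $Y_{\mathbf x}$ with constant subscripts. Correa, Lee, and Bareinboim [7] showed that, for finite domains, nesting adds nothing to the third. Their counterfactual unnesting theorem (CUT) gives, for example,

$$P(Y_{1,M_0}=y)=\sum_m P(Y_{1,m}=y,\ M_0=m). \tag{1}$$

Their algorithm ctfID reaches nested queries through this step, as does later work on counterfactual calculus, bounds, and decision-making [6, 12, 16]. Many mediators, however, are continuous or high-dimensional. The events in (1) are then null or very rare.

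To see what can go wrong, take a binary treatment and independent standard normal errors, and let

$$M=X+U_M,\qquad Y=X+M+U_Y+c\cdot\mathbf 1[X=1,\ M=U_M]. \tag{2}$$

If $M$ is set to a constant, the indicator vanishes almost surely. If $M$ is left alone, it vanishes as well. So for every $c$, the whole third layer is that of the linear Gaussian model $c=0$. Yet the natural direct effect $E[Y_{1,M_0}-Y_0]$ equals $1+c$. Smoothness does not remove the difficulty. If a smooth bump of half-width $h<1$ replaces the test $M=U_M$, the direct effect is still $1+c$, while each ordinary counterfactual changes with probability less than $h$.

We ask which nested counterfactuals are determined by shallower ones. We prove three results.

1. Nesting depth defines a strict hierarchy, even if interventions may be computed arbitrarily from earlier responses of the same unit (Section 2).
2. A graphical condition characterizes identification from any depth, and more generally from any hereditary family of counterfactuals, with or without positivity (Section 3).
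3. A related condition characterizes when finite-domain unnesting is stable uniformly in the domain sizes (Section 4).

### 1.1 Preliminaries

A causal diagram $\mathcal G$ is an acyclic directed graph on a finite set $\mathbf V$, together with bidirected edges. The set $\mathrm{Pa}(V)$ of parents excludes $V$, and the set $\mathrm{An}(V)$ of ancestors includes it.

A structural causal model (SCM) for $\mathcal G$ has independent exogenous variables $\mathbf U$, with values in standard Borel spaces, and Borel mechanisms $V=f_V(\mathrm{Pa}(V),\mathbf U_V)$. Distinct variables may share an exogenous variable only if a bidirected edge joins them. A mechanism may ignore some of its inputs. Domains are $\mathbb R$ unless stated otherwise. We write TV for total variation distance and $\mathbb T$ for $\mathbb R/\mathbb Z$.

## 2 SCMs and the Depth of a Counterfactual

Unfolding the mechanisms turns every nested counterfactual into an expression of the following kind.

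**Definition 1 (Term).** A *$V$-term* is either a constant in the domain of $V$, tagged with $V$, or a *node* $V(t_P:P\in\mathrm{Pa}(V))$, where each *argument* $t_P$ is a $P$-term. The value of a node at $\mathbf u$ is $f_V$ applied to $\mathbf u_V$ and the values of its arguments. A *query* $\mathbf Y_*$ is a finite tuple of nodes.

For instance, $Y_{1,M_0}$ is $Y(1,M(0))$. Identical expressions are the same term. We write $\mathrm{Nd}(\cdot)$ for the set of nodes occurring in a term or set of terms, including the outermost ones. A *chain* is a nonempty sequence of nodes, each an argument of the one before.

**Definition 2 (Depth).** Let $\mathcal D_0$ be the set of constants. A *world over* $\mathcal D_k$ assigns a $W$-term $w_W$ to each variable $W$, so that either $w_W\in\mathcal D_k$ or $w_W=W(w_P:P\in\mathrm{Pa}(W))$. Let $\mathcal D_{k+1}$ be the set of entries of such worlds. The *depth* of $t$ is the least $k$ with $t\in\mathcal D_k$.

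Thus $\mathcal D_{k+1}$ consists of the counterfactuals whose subscripts lie in $\mathcal D_k$. The third layer consists of the joint laws of finitely many members of $\mathcal D_1$.

### 2.1 The Nesting Hierarchy

A *$k$-round experiment* acts on a single unit $\mathbf u$. In each round it applies a fixed finite number of constant interventions and observes all variables under each. The interventions are Borel functions of the results of earlier rounds. Any finite subset of $\mathcal D_k$ can be measured in this way.

**Theorem 1 (Strict hierarchy).** For every $k\ge1$, there are a diagram on a binary $X$ and real $V_0,\dots,V_k$, a term $t\in\mathcal D_{k+1}$, and SCMs $\mathcal M_c$, $c\in\mathbb R$, with the following properties. Every $k$-round experiment has almost surely the same outcome in all $\mathcal M_c$, while $E[t]=c$ in $\mathcal M_c$.

*Proof.* Let $X$ be a fair bit. Let the $B_{j,x}$ be independent centered Gaussian processes on $\mathbb R$, with continuous paths and covariance $e^{-(v-v')^2}$. In $\mathcal M_0$, put $V_j=B_{j,X}(V_{j-1})$, with $V_{-1}=0$. Define

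$$x_j=j\bmod 2,\qquad t_0=V_0(x_0),\qquad t_j=V_j(x_j,t_{j-1}),\qquad t=t_k.$$

In $\mathcal M_c$, add $c$ to $V_k$ whenever its input equals $(x_k,t_{k-1}(\mathbf U))$. The edges $V_j\leftrightarrow V_k$ permit this, and $E[t]=c$.

Call $(j,x,v)$ a *cell*, with value $B_{j,x}(v)$. Let $\gamma_j$ be the cell that produces $t_j$. Run the experiment in $\mathcal M_0$, and afterwards evaluate $t_0,\dots,t_{k-1}$.

By induction on the number of evaluations, the processes given the past are Gaussian processes conditioned on the cells already read. Covariance matrices at distinct points are nonsingular, so a new cell has an atomless conditional law. Almost surely, therefore, its value differs from every value read and every constant chosen before it.

Suppose $\gamma_{j+1}$ is read in round $r$. Its input $t_j$ cannot arise naturally under the same intervention, since only $\gamma_j$ has that value and $x_j\ne x_{j+1}$. So $t_j$ was a constant chosen at the start of round $r$, and $\gamma_j$ was read in an earlier round. Hence $\gamma_k$ is not read within $k$ rounds, and the experiment never meets the modification. ∎

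### 2.2 Tools for Comparing Counterfactuals

Our criteria apply to any input family that is closed under simplification.

**Definition 3 (Hereditary family).** A term $t$ is an *image* of $s$ if there is a variable-preserving map $\phi$, defined on some subterms of $s$, such that:

- $\phi(s)=t$;
- whenever $\phi(r)$ is a node $W(t_P)$, the term $r$ is a node $W(r_P)$ with $\phi(r_P)=t_P$ for all $P$.

A family $\mathcal H$ of terms is *hereditary* if it is closed under subterms and images.

Taking an image replaces subterms by constants, treating equal subterms alike.

**Lemma 1.** Each $\mathcal D_k$ is hereditary.

*Proof.* This is clear for $k=0$. Assume it for $k$, and let $s$ be an entry of a world $w$ over $\mathcal D_k$. A subterm of $s$ is either an entry of $w$ or a subterm of a member of $\mathcal D_k$. Given $\phi$, let $w'_W=\phi(w_W)$ where this is defined, and let $w'_W$ be a constant elsewhere. Then $w'$ is a world over $\mathcal D_k$ with entry $\phi(s)$. ∎

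**Definition 4 (Components and consistency).** Two nodes are *linked* if their variables are equal or joined by a bidirected edge. The *components* of a set of nodes are its connected components under links. A set of nodes is *consistent* if its members and their arguments include at most one term for each variable.

These are the counterfactual factors and the consistency condition of [7], with distinct terms given distinct values. Write $\mathbf U_A$ for the exogenous variables of the variables of the nodes in $A$. If no link joins $A$ to $A'$, then $\mathbf U_A$ and $\mathbf U_{A'}$ are independent.

**Lemma 2 (Computing depth).** Let $d$ be the largest depth of an argument of a node $t$, or $0$ if there is none. If $d=0$, then $t$ has depth $1$. Otherwise, let $D$ consist of $t$ and its proper subterms of depth $d$. Then $t$ has depth $d$ if $D$ is consistent, and $d+1$ if not.

*Proof.* The first case is immediate. In the second, the depth is $d$ or $d+1$ by Lemma 1. If $D$ is consistent, its members and their arguments extend by constants to a world over $\mathcal D_{d-1}$.

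Conversely, suppose $t$ is an entry of such a world. No member of $D$ lies in $\mathcal D_{d-1}$, and each is reached from $t$ by a chain in $D$. So all members of $D$ and all their arguments are entries of that world, and $D$ is consistent. ∎

**Definition 5 (Truncation and closure).** The *boundary* $\partial K$ of a set $K$ of nodes consists of the arguments of its members that lie outside $K$, including constants. For $t\in K$, the *truncation* $t^K[\mathbf z]$ is obtained by descending from $t$ through $K$ and replacing each boundary term $\ell$ by the constant $z_\ell$. We put $\ell^K[\mathbf z]=z_\ell$.

For $B\subseteq A$, the *closure* $\mathrm{cl}_A(B)$ is the smallest $K$ with $B\subseteq K\subseteq A$ that contains every node of $A$ that

1. is linked to a member of $K$, or
2. has an argument in $K$.

We write $t^K$ for a truncation with distinct constants. The map $r\mapsto r^K$ is then injective on $K\cup\partial K$. It follows that every $t^K[\mathbf z]$ is an image of $t^K$, and so is $t^{K'}$ when $t\in K'\subseteq K$. Substituting the actual boundary values recovers the original term:

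$$t(\mathbf u)=t^K[\partial K(\mathbf u)](\mathbf u). \tag{3}$$

## 3 Counterfactual Identification from Shallower Counterfactuals

In this section all variables are real-valued.

**Definition 6 (Identification).** A query is *identifiable from $\mathcal H$* in a class of SCMs for $\mathcal G$ if any two models in the class that agree on the joint laws of all finite subsets of $\mathcal H$ also agree on the law of the query.

We consider two classes: all SCMs, and positive SCMs. A *policy* replaces the mechanism of each variable in a possibly empty set $\mathbf Z$ by a Borel function of that variable's proper ancestors. An SCM is *positive* if $\mathbf V\setminus\mathbf Z$ has a positive Lebesgue density under every policy. Additive-noise models whose error vector has a positive density are examples.

Algorithm 1 extracts the *core* of a node, the part that cannot be unnested. We will show that a query is identifiable exactly when each of its nodes, truncated to its core, belongs to $\mathcal H$.

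> **Algorithm 1** Core$(t,\mathcal G,\text{class})$
>
> 1. Let $A\leftarrow\mathrm{Nd}(t)$.
> 2. If the class is that of positive SCMs, then while $A$ has a consistent component $C$ with $t\notin C$: remove $C$ from $A$, and then remove all nodes no longer reached from $t$ by a chain in $A$.
> 3. Return $K(t)=\mathrm{cl}_A(\{t\})$.

The proofs hold for any order of removals.

### 3.1 Unnesting by Approximation

Call a set $A$ of nodes *decoupled* if the joint law of $(\partial A(\mathbf U),\mathbf U_A)$ is absolutely continuous with respect to $\nu\otimes P_{\mathbf U_A}$, for some probability measure $\nu$.

**Lemma 3.** In every model of the class, $K(t)$ is decoupled.

*Proof.* The initial set is decoupled, because its boundary consists of constants. Consider a step that takes a decoupled set $A$, with measure $\nu$, to a subset $A'$. It suffices to find a probability kernel $\nu_{\mathbf z}$ such that, for every $\mathbf z$,

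$$\mathrm{Law}\big((\ell^A[\mathbf z])_{\ell\in\partial A'},\ \mathbf U_{A'}\big)\ll\nu_{\mathbf z}\otimes P_{\mathbf U_{A'}}. \tag{4}$$

Indeed, put $\nu'=\int\nu_{\mathbf z}\,\nu(d\mathbf z)$. A set that is null for $\nu'\otimes P_{\mathbf U_{A'}}$ is null for the right side of (4) for $\nu$-almost every $\mathbf z$. Its preimage in $(\mathbf z,\mathbf u_A)$ is therefore null for $\nu\otimes P_{\mathbf U_A}$, and hence for the actual law. By (3), $A'$ is decoupled.

*Line 3.* Here $\partial A'\subseteq\partial A\cup(A\setminus A')$. No node of $A\setminus A'$ has an argument in $A'$. So for fixed $\mathbf z$, the boundary values are functions of $\mathbf U_{A\setminus A'}$, which is independent of $\mathbf U_{A'}$. Take $\nu_{\mathbf z}$ to be their law.

*Line 2.* Here $\partial A'\subseteq\partial A\cup C$. Fix $\mathbf z$ and $\mathbf u_{A\setminus C}$, which leaves the law of $\mathbf U_C$ unchanged. Let $\mathbf C$ be the set of variables of $C$.

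By consistency, each variable of $\mathbf C$ has one node in $C$, and that node is what its children in $C$ read. Each parent $Z\notin\mathbf C$ is also read through a single term. The value of this term is now a Borel function of nodes of $C$ whose variables are proper ancestors of $Z$.

The values of $C$ are therefore those of $\mathbf C$ under a policy on $\mathbf V\setminus\mathbf C$, so they have a density. By Fubini's theorem, (4) holds with $\nu_{\mathbf z}$ a point mass on the coordinates in $\partial A$ and standard normal on those in $C$. ∎

**Lemma 4 (Unnesting in the limit).** There are Borel maps $R_j$ with countable ranges, depending only on the joint laws of the pairs $(t^K[\mathbf z],t^K[\mathbf z'])$, such that whenever $K$ is decoupled,

$$\sum_{\mathbf z}t^K[\mathbf z]\cdot\mathbf 1[R_j(\partial K)=\mathbf z]\ \longrightarrow\ t\quad\text{in probability}. \tag{5}$$

*Proof.* Let $d(\mathbf z,\mathbf z')=E\min(1,|t^K[\mathbf z]-t^K[\mathbf z']|)$. Random variables on a standard Borel probability space form a separable space under convergence in probability. So this pseudometric has a dense sequence. Let $R_j(\mathbf z)$ be its first member within distance $1/j$ of $\mathbf z$. This map is Borel by Fubini's theorem.

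Under any product measure $\nu\otimes P_{\mathbf U_K}$, we have $t^K[R_j(\mathbf z)]\to t^K[\mathbf z]$ in probability. Convergence in probability survives an absolutely continuous change of measure. Now apply (3). ∎

### 3.2 Obstructions to Unnesting

For the converse, we give the nodes random offsets that cancel only when the whole core is evaluated. The construction will be used again in Section 4.

Let $B\subseteq A$ be connected by links, and suppose every node of $A$ is reached from $B$ by a chain in $A$. Put $K=\mathrm{cl}_A(B)$. For $n\in K$, let $m_n$ count the chains in $K$ that start in $B$ and end at $n$. The second closure rule gives $m_n\ge1$. Let $\mu=\prod_n m_n$, and let $\Gamma$ be $\mathbb T$, or $\mathbb Z/q\mathbb Z$ for a prime $q>\mu$.

Choose an oriented spanning tree of links in each component of $K$. Give each tree edge $e$ an independent uniform *key* $\kappa_e\in\Gamma$, available to the variables of its endpoints. The diagram allows this. The *pad* of $n$ is

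$$\rho_n=\frac{\mu}{m_n}\Big(\sum_{e\text{ leaving }n}\kappa_e-\sum_{e\text{ entering }n}\kappa_e\Big).$$

Call an integer vector $(a_n)$ *balanced* if $a_n/m_n$ is constant on each component of $K$.

**Lemma 5.** The sum $\sum_n a_n\rho_n$ is zero if $(a_n)$ is balanced, and uniform on $\Gamma$ otherwise. For finite $\Gamma$, we assume $0\le a_n\le m_n$. For $\Gamma=\mathbb T$, the pads of any set containing no whole component are independent and uniform.

*Proof.* The key of an edge from $n$ to $n'$ has the integer coefficient $\mu(a_n/m_n-a_{n'}/m_{n'})$. In the finite case, its absolute value is less than $q$. A nonzero coefficient therefore makes the sum uniform.

For the last claim, no nonzero vector supported on such a set is balanced. So every nontrivial character of these pads has mean zero. ∎

Now suppose that terms carry *labels*, and *signals* in $\Gamma$. Call a node $W(r_P)$ *active* if its label is a node $W(t_P)\in K$ and each $r_P$ has label $t_P$. Suppose that every active node with label $n$ satisfies

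$$\text{signal}=\rho_n+\text{the sum of the signals of its arguments with labels in }K. \tag{6}$$

**Lemma 6.** For each $b\in B$, let $s_b$ be an active node with label $b$. There are integers $0\le a_n\le m_n$, determined by the terms and their labels, such that

$$\sum_{b\in B}\mathrm{signal}(s_b)=\sum_{n\in K}a_n\rho_n+\text{a sum of signals of inactive terms}. \tag{7}$$

If $(a_n)$ is balanced, then $b^K$ is an image of $s_b$ for every $b\in B$.

*Proof.* Given a chain in $K$ starting at $b$, follow the same sequence of variables down from $s_b$. Call the chain *live* if this meets only active nodes. Their labels are then the nodes of the chain. Let $a_n$ count the live chains ending at $n$. Expanding (6) gives (7).

Suppose $(a_n)$ is balanced, and let $K'=\{n\in K:a_n=m_n\}$. This set is a union of components of $K$. Some $b\in B$ is not a proper subterm of any member of $B$, and it has $a_b=m_b=1$. Since $B$ is connected, $B\subseteq K'$.

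If $n\in K$ has an argument $n'\in K'$, then every chain to $n$ extends to a chain to $n'$, which is live. So $n\in K'$. Thus $K'$ obeys both closure rules, and minimality gives $K'=K$.

All chains are therefore live. Map each node met in $s_b$, and each of its arguments, to the truncation of its label. This map exhibits $b^K$ as an image of $s_b$. ∎

### 3.3 Completeness

**Theorem 2 (Unnesting criterion).** Let $\mathcal H$ be hereditary. In either class, $\mathbf Y_*$ is identifiable from $\mathcal H$ if and only if

$$t^{K(t)}\in\mathcal H\quad\text{for every }t\in\mathrm{Nd}(\mathbf Y_*).$$

If the condition fails, the class contains a family of models in which each term of $\mathcal H$ has almost surely the same value, while the mean of one member of $\mathbf Y_*$ ranges over all of $\mathbb R$.

*Proof of sufficiency.* Take two models that agree on $\mathcal H$. For each node $t$, Lemma 4 gives the same maps $R_j$ in both. Collect the countably many terms of $\mathcal H$ appearing in the sums (5) into a sequence $\Xi$. It has the same law in both models.

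We show by induction that each node is almost surely the same Borel function of $\Xi$ in both models. The boundary of $K(t)$ consists of proper subterms of $t$. So, by induction, the left side of (5) is such a function. By Lemmas 3 and 4, it converges to $t$ in probability in both models, and hence almost surely along a common subsequence. This completes the induction, and the laws of $\mathbf Y_*$ agree.

*Proof of necessity.* Suppose $t=V(t_P)$ violates the condition. Use the pads of Section 3.2, with $B=\{t\}$, $K=K(t)$, and $\Gamma=\mathbb T$.

**The models.** Let $\Lambda$ be the set of subterms of $t$. For each proper ancestor $W$ of $V$, identify its domain with $\Lambda\times\mathbb T$ by a Borel bijection taking $N(0,1)$ to the uniform law. Such a bijection exists between any two atomless standard Borel probability spaces [10, Theorem 17.41]. The two coordinates are the label and the signal. After permuting finitely many points, each $W$-constant in $\Lambda$ has itself as its label.

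Give $W$ a private uniform $\eta_W\in\mathbb T$, and a private table $T_W:\Lambda^{\mathrm{Pa}(W)}\to\Lambda$ with independent uniform entries. Its output label is $T_W$ applied to its input labels. If this makes the evaluation active, the signal is given by (6). Otherwise the signal is $\eta_W$.

An evaluation of $V$ *fires* if its input labels are $(t_P)$ and the right side of (6), with $n=t$, is zero. In $\mathcal M_c$, the variable $V$ equals $c\cdot\mathbf 1[\text{fires}]$ plus fresh standard normal noise.

Choose a chain from some $y\in\mathbf Y_*$ down to $t$. Its variables, read in reverse, form a directed path out of $V$. Each later variable on this path equals its predecessor plus fresh standard normal noise. All remaining variables are independent standard normals.

**The query depends on $c$.** Distinct nodes of one variable have distinct argument tuples. So, with positive probability, the tables give every proper subterm of $t$ itself as its label. The sum tested at $t$ is then $\sum_n m_n\rho_n=0$. Hence $E[y]=c\,P(t\text{ fires})$, where the probability is positive and does not depend on $c$.

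**The inputs do not depend on $c$.** Suppose a $V$-node $s\in\mathcal H$ fires with positive probability. Fix tables for which this is so. All labels inside $s$ are then fixed. Give $s$ the label $t$, and take the tested sum as its signal.

The signals of inactive terms are constants or variables $\eta_W$, so they are independent of the keys. By Lemma 5, the vector in (7) must be balanced. By Lemma 6, $t^K$ is an image of $s$, which contradicts $t^K\notin\mathcal H$. Since $\mathcal H$ is closed under subterms, each of its terms is almost surely unaffected by $c$.

**Positivity.** Suppose line 2 of Algorithm 1 was run. Then every component of $K$ either contains $t$ or is inconsistent. Fix a policy, and evaluate the proper ancestors of $V$ first, in topological order. Each variable has one label in this run, so the labels of the active evaluations form a consistent set that omits $t$. This set contains no whole component.

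Consider a non-intervened proper ancestor $W$ and a set $S\subseteq K$. The event that exactly $S$ was activated before $W$ is determined by the pads of $S$ and the earlier tables and private noises. So are the earlier outputs on that event. Both $T_W$ and $\eta_W$ are independent of these quantities. By Lemma 5, the pad of any node that $W$ can then activate is uniform, and independent of them and of $T_W$.

Hence $W$ is standard normal given the past. Every remaining non-intervened variable adds fresh Gaussian noise, so the joint density is positive. ∎

Define the *rank* of a query as the least $k$ for which it is identifiable from $\mathcal D_k$ in the class of all SCMs. Define the *positive rank* likewise.

**Corollary 1.** Each of the two ranks equals the largest depth of $t^{K(t)}$ over $t\in\mathrm{Nd}(\mathbf Y_*)$, with the corresponding core. Both are computable in polynomial time, even when the query is written with shared subterms.

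*Proof.* The formula follows from Lemma 1 and Theorem 2. To evaluate it, merge identical subterms, run Algorithm 1 at each node, and apply Lemma 2 from the arguments upward. ∎

We can also ask how many levels a diagram supports. Let $\mathbf S_V$ be the set of variables reachable from $V$, within $\mathrm{An}(V)$, along bidirected edges and forward directed edges. Let $h(\mathcal G)$ be the largest number of vertices on a directed path inside some $\mathbf S_V$. Then $h(\mathcal G)=1$ exactly when $\mathcal G$ is *ancestral* [15], meaning that no bidirected edge joins a variable to one of its ancestors.

**Corollary 2.** Every query has rank at most $h(\mathcal G)$. In particular, in ancestral diagrams the third layer determines all nested counterfactuals. The bound is attained if some variable $X$ with no bidirected edges is a parent of all the others.

*Proof.* The core of a $V$-node uses only variables in $\mathbf S_V$, and the depth of a term is at most the length of its longest chain. This gives the bound.

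For attainment, unfold $V$ through $\mathbf S_V$ and use constants for all other arguments. Let the constant for $X$ alternate between $0$ and $1$ with the distance from the outermost node. The two closure rules put every node in the core. Consecutive nodes read different constants for $X$, so by Lemma 2 the depth increases strictly at each step up a chain. ∎

## 4 Stable Unnesting in Finite Domains

For finite domains, CUT is exact. However, the number of summands grows with the domains, and small errors in the inputs can accumulate. We now determine when this is unavoidable, whatever formula is used.

For two SCMs for $\mathcal G$ on the same finite domains, let $\delta_N$ be the largest TV distance between their joint laws of at most $N$ terms of $\mathcal H$. For a component $C$ of $\mathrm{Nd}(\mathbf Y_*)$, define

$$K(C)=\mathrm{cl}_{\mathrm{Nd}(C)}(C).$$

**Theorem 3 (Stability dichotomy).** Let $\mathcal H$ be hereditary, and let $L=|\mathrm{Nd}(\mathbf Y_*)|$.

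1. Suppose $n^{K(C)}\in\mathcal H$ for every component $C$ and every $n\in C$. Then, for all finite domains, the laws of $\mathbf Y_*$ in any two models are within TV distance $(4L)^L\delta_L$.
2. Otherwise, for every $N$ and $\varepsilon>0$, there are two finite-domain models with $\delta_N\le\varepsilon$ whose laws of $\mathbf Y_*$ are mutually singular.

*Proof of 1.* Call a set of nodes *closed* if it contains every node that is an argument of one of its members. The hypothesis passes to closed subsets. Indeed, a component $C'$ of the subset lies in some $C$, and $K(C')\subseteq K(C)$. So $n^{K(C')}$ is an image of $n^{K(C)}$.

Write $\Delta(A)$ for the TV distance between the two joint laws of a set $A$. We bound $\Delta(A)$ for $A=\mathrm{Nd}(\mathbf Y_*)$ by induction on $L$, starting from $\Delta(\emptyset)=0$. List the nodes $n_1,\dots,n_L$ with arguments first.

A closed set takes prescribed values exactly when each mechanism, at the prescribed inputs, returns the prescribed output. The probability of this event factors into the part in a component $C$ and the part outside it. Hence, for $n_i\in C$, the conditional law $Q_i$ of $n_i$ given all earlier nodes is a ratio of two factors belonging to $C$. The same ratio is its conditional law given only the earlier nodes of $\mathrm{Nd}(C)$. Take $Q_i$ uniform when the denominator vanishes, and define $Q_i'$ likewise in the second model.

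Couple the two models one node at a time. With expectations taken in the first model,

$$\Delta(A)\le\sum_i E\,\mathrm{TV}(Q_i,Q_i')\le 2L\max_C\Delta(\mathrm{Nd}(C)).$$

The second inequality is applied inside $\mathrm{Nd}(C)$. It uses the fact that, for laws $\pi,\pi'$ and kernels $Q,Q'$, the joint laws satisfy

$$\mathrm{TV}(\pi Q,\pi Q')\le\mathrm{TV}(\pi Q,\pi'Q')+\mathrm{TV}(\pi,\pi').$$

Now put $K=K(C)$. The set $\mathrm{Nd}(C)\setminus K$ is closed, has fewer than $L$ nodes, and is independent of $\mathbf U_K$. Given its values, the nodes of $K$ have the joint law of $(n^K[\mathbf z])_{n\in K}$, where $\mathbf z$ lists the boundary values. Each of these terms is a subterm of a truncated node of $C$, so it lies in $\mathcal H$. Therefore

$$\Delta(\mathrm{Nd}(C))\le\Delta(\mathrm{Nd}(C)\setminus K)+\delta_L.$$

By induction, $\Delta(A)\le2L\big((4L)^{L-1}+1\big)\delta_L\le(4L)^L\delta_L$.

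*Proof of 2.* Let $C$ violate the condition. Use the pads of Section 3.2, with $B=C$, $K=K(C)$, and $\Gamma=\mathbb Z/q\mathbb Z$.

The two models are indexed by a bit $c$. Fix $n_0\in C$. For every vector $\mathbf g\in\Gamma^C$ with zero sum and every edge $e$ of the spanning tree of $C$, draw an independent fair bit $\beta_{e,\mathbf g}$. Define the *shares*

$$\sigma_{n,\mathbf g}=c\cdot\mathbf 1[n=n_0]+\sum_{e\ni n}\beta_{e,\mathbf g}\pmod 2,\qquad n\in C.$$

For each $\mathbf g$, the shares sum to $c$, and any proper subset of them consists of independent fair bits.

The domain of $W$ consists of *records* and of the $W$-constants of the query. These constants have themselves as labels and have signal $0$. On inputs with labels $(t_P)$, the mechanism of $W$ returns a record containing:

- the label $n=W(t_P)$ if this is a node of $\mathrm{Nd}(\mathbf Y_*)$, and a dummy label otherwise;
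- the signal (6) if $n\in K$, and $0$ otherwise;
- if $n\in C$, all shares $\sigma_{n,\mathbf g}$ for which $g_n$ equals that signal;
- a copy of its inputs.

These domains are finite, by induction along a topological order.

The value of $\mathbf Y_*$ reveals the records of all its nodes. The signals of the nodes of $C$ sum to $\sum_n m_n\rho_n=0$. All shares for this vector of signals are visible, and they reveal $c$. So the two laws are mutually singular.

Now take $N$ terms of $\mathcal H$. They contain at most $ND$ nodes, where $D$ counts the directed paths of $\mathcal G$, including single vertices. Their labels are deterministic. Consider any choice of such nodes $(s_n)_{n\in C}$, with $s_n$ labeled $n$.

The vector in (7) is unbalanced, since otherwise Lemma 6 would put $n^K$ in $\mathcal H$ for every $n\in C$. Inactive terms have constant signals. So, by Lemma 5, the chosen signals sum to zero with probability $1/q$.

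Except with probability $(ND)^{|C|}/q$ over the keys, no choice has zero sum. In that case, for each $\mathbf g$, at least one share is never output. The conditional law of the $N$ terms given the keys then does not depend on $c$. Thus $\delta_N\le(ND)^{|C|}/q$, and we take $q$ large. ∎

In the second case, an analyst who measures $N$ terms of $\mathcal H$ on each of $S$ units can distinguish the models with advantage at most $S\varepsilon$. So no sample size suffices for all domains.

Call the least $k$ for which the first case holds with $\mathcal H=\mathcal D_k$ the *stable rank*. Lemma 2 again computes it in polynomial time.

## 5 Relation with CUT, ctfID, and Earlier Work

The three ranks differ, as the following examples show. In the first three rows, the directed edges are $X\to M\to Y$ and $X\to Y$. In the last, they are $A\to M\to Y$ and an edge from $X$ to each of these variables.

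| Bidirected edges | Query | Positive rank | Rank | Stable rank |
|---|---|---|---|---|
| $X\leftrightarrow M$ | $Y(1,M(0))$ | 1 | 1 | 1 |
| $M\leftrightarrow Y$ | $Y(1,M(0))$ | 2 | 2 | 2 |
| $M\leftrightarrow W\leftrightarrow Y$ | $(Y(1,M(0)),\,W)$ | 1 | 1 | 2 |
| $A\leftrightarrow Y$ | $Y(0,M(1,A(0)))$ | 1 | 3 | 3 |

Every component of the last query is consistent, so ctfID identifies it from experiments when domains are finite. For real-valued variables, even all counterfactuals of depth two fail to determine it. Positivity rules out this behavior.

**Corollary 3.** If every component of $\mathrm{Nd}(\mathbf Y_*)$ is consistent, then $\mathbf Y_*$ has positive rank $1$.

*Proof.* Subsets of consistent sets are consistent. So line 2 of Algorithm 1 ends with a single consistent component, whose truncation lies in a world over $\mathcal D_0$. ∎

Exact failure of unnesting requires discontinuity. If the mechanisms are continuous in their parents, one can round arguments to finer and finer grids, and the sufficiency proof of Theorem 2 applies with $K=\{t\}$. The smoothed version of (2) shows that this identification need not be stable.

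It is classical that the finite-dimensional laws of a process need not determine its value at a random index. Gill and Robins [9] treated a related null-set problem for the continuous g-formula. Counterfactual equivalence and identification for general domains are studied in [3, 4]. Shpitser and Tchetgen Tchetgen [19] order node, edge, and path interventions by the assumptions needed to identify them from observations. Schulman and Srivastava [17] show that causal identification can be ill-conditioned as the graph grows. Theorem 3 instead fixes the graph and lets the domains grow.

Several proof devices have precedents. Theorem 1 is a pointer-chasing argument in the spirit of [11]. Lemma 4 uses the standard approximation of measurable processes by countably many of their values, as in [5]. The pads extend the parity models for hedges [18], and the shares form a conditional disclosure of secrets [8]. To our knowledge, the hierarchy by nesting depth and the criteria of Theorems 2 and 3 are new.

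## 6 Conclusions

For real-valued variables, the third layer of the ladder of causation is the first of infinitely many counterfactual levels (Theorem 1). The level of a query is determined by its cores and can be computed in polynomial time, with or without positivity (Algorithm 1, Theorem 2). When the criterion holds, a limiting form of unnesting recovers the query (Lemma 4). In ancestral diagrams, the third layer always suffices (Corollary 2). For finite domains, the same closure operation, applied to whole components, separates Lipschitz stability from complete instability (Theorem 3).

Our notion of positivity covers all policies. If densities are assumed only under constant interventions, the least sufficient depth lies between the positive rank and the rank. We leave its exact value open.
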